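# When PRESS Is Consistent: A Characterization for Nonconvex Penalized Least Squares with Normal Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross validation is known to work for estimators that change little when one observation is deleted. We prove a converse for global minimizers of penalized least squares, where the penalty and constraint need not be convex.

Take the linear model with normal errors and normal predictors, of any dimension and any nonsingular covariance. Suppose that prediction error is bounded on the parameter set, and that the training and prediction errors converge to positive constants, also after one or two deletions. Then PRESS is consistent if and only if one deletion changes the fitted function by $o_p(1)$. Equivalently, all fits within $O(1)$ of the optimal criterion value have nearly the same fitted values. When the limiting prediction error exceeds the noise variance, the same condition decides whether the PRESS mixing parameter of model robust regression finds a correct parametric model.

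For arbitrary predictor distributions, under conditions on the error density, tightness and leverage, stability is necessary and sufficient for the PRESS residuals to estimate the prediction error distribution, on average over neighbouring sample sizes.

### Part 1 PRESS and the Deletion of One Observation

Let $\hat g$ be a regression estimate and $\hat g^{(i)}$ the estimate computed without $(x_i,Y_i)$. The statistic of Allen (1974) is

$$\mathrm{PRESS}=\sum_{i=1}^n\big(Y_i-\hat g^{(i)}(x_i)\big)^2 .$$

The model robust estimate MRR1 combines a parametric fit $\hat f$ with a flexible fit $\hat g$ as $\lambda\hat f+(1-\lambda)\hat g$. Its PRESS is minimized at $\hat\lambda^P$, where

$$1-\hat\lambda^P=\frac{\sum_i (Y_i-\hat f^{(i)})(\hat g^{(i)}-\hat f^{(i)})}{\sum_i(\hat g^{(i)}-\hat f^{(i)})^2},\tag{1.1}$$

with the $i$th terms evaluated at $x_i$.

Starnes (1999, Part 3b), building on Burman and Chaudhuri (1992), bounded the distance from $\hat\lambda^P$ to the optimal mixing parameter $\lambda^*$. He suggested that the real obstacle is the discrepancy between $\hat g^{(i)}$ and $\hat g$. An upper bound cannot show this, since a large discrepancy might average out over the $n$ deletions.

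For some rules it does. A rule that picks one of many equally good predictors at random, afresh in every fit, is very unstable, yet its PRESS is consistent. We show that, under the conditions below, this cannot happen to a rule that minimizes a penalized sum of squares.

Sufficiency of stability goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979). See also Bousquet and Elisseeff (2002) and, for prediction intervals, Steinberger and Leeb (2023). High dimensional results for convex penalties include Rahnama Rad, Zhou and Maleki (2020) and Bellec (2026).

Less is known about necessity. Breiman (1996) argued, largely by simulation, that instability harms cross validation. Obuchi and Sakata (2019) used the replica method to connect multiple SCAD solutions with the breakdown of an approximate cross validation formula. Kearns and Ron (1999) stated a converse for the weaker property that the *error rate* is stable, and Nachum, Urbanke and Weinberger (2025) found a flaw in its proof. I know of no earlier necessary and sufficient condition that covers arbitrary penalties.

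Part 2a treats PRESS and $\hat\lambda^P$ with normal predictors. Part 2b treats the PRESS residuals with arbitrary predictors. The proofs are in the appendices.

### Part 2a Asymptotic Results for Normal Predictors

Write $\|b\|_\Sigma^2=b^T\Sigma b$ and $\mathrm{Err}(\beta)=\sigma^2+\|\beta-\beta_0\|_\Sigma^2$. We use three conditions.

**A1.** The observations are i.i.d., with $Y_i=x_i^T\beta_0+\epsilon_i$. Here $x_i\sim N(0,\Sigma)$ is independent of $\epsilon_i\sim N(0,\sigma^2)$, and $\sigma>0$ is fixed. The dimension $p$, the nonsingular matrix $\Sigma$ and $\beta_0$ may depend on $n$ in any way.

**A2.** The fit is $\hat g(x)=x^T\hat\beta$, where $\hat\beta$ minimizes
$$\sum_i(Y_i-x_i^T\beta)^2+\pi(\beta)$$
over a compact set $\mathcal B$, and $\pi$ is finite and lower semicontinuous. Both $\mathcal B$ and $\pi$ may depend on $n$, but they are kept unchanged when observations are deleted. Ties are broken lexicographically. For a constant $R$, $\mathrm{Err}\le R^2$ on $\mathcal B$.

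**A3.** In probability, $n^{-1}\sum(Y_i-x_i^T\hat\beta)^2\to\rho_0>0$ and $\mathrm{Err}(\hat\beta)\to\rho_1$. The same limits hold when one or two observations are deleted.

Call $\beta\in\mathcal B$ a *$K$-near minimizer* if its criterion value is within $K$ of the minimum. The criterion is a sum, so a fixed $K$ is comparable to the contribution of a few observations.

For the lemmas we rescale to $\sigma=1$ and put
$$z_i=(\epsilon_i,\Sigma^{-1/2}x_i),\qquad u=(1,\Sigma^{1/2}(\beta_0-\beta)).$$
The $z_i$ are standard normal, the $i$th residual is $z_i\cdot u$, and the prediction error is $|u|^2\le R^2$. Let $\iota$ be the first coordinate vector. Adding $t\iota$ to an observation adds $t$ to its response.

For any sample $S$, let $F_S(u)$ be the criterion, $u_S$ its minimizer and $F(S)$ its minimum. Put
$$G_S(u)=F_S(u)-F(S),\qquad \Delta(z\mid S)=F(S+z)-F(S).$$
Comparing minimizers gives
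$$(z\cdot u_{S+z})^2\le\Delta(z\mid S)\le(z\cdot u_S)^2,\qquad G_{S+z}(u_S)\le (z\cdot u_S)^2.\tag{2.A.1}$$

Let $D$ be the full sample and $Z$ the matrix with rows $z_i$. Let $D_1$ omit $z_1$, and let $B$ omit $z_1$ and $z_2$. Write $\hat u=u_D$, let $r=Z\hat u$ be the residual vector, and let $s_i$ be the PRESS residuals.

We would like to study $\hat u$ apart from its distant competitors. To that end, define the *perturbed sample* $D^\tau$ by
$$Z^\tau=Z-\frac{\tau}{n}\,r\hat u^T .$$

**Lemma 2.a.1:** Under A1 and A2, for $0<\tau\le n/(2R^2)$ and every Borel set $A$,
$$\Pr(Z^\tau\in A)\le \exp(2\tau R^2)\,\Pr(Z\in A).$$

The bound does not involve $n$ or $p$. So an event whose probability tends to one for $D$ also does so for $D^\tau$, if $\tau$ grows slowly enough. In particular, consistency of PRESS passes to the perturbed sample.

Let $z_0$ be a new observation. An *edit* is one of the samples
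$$B,\qquad D_1,\qquad D_1+(z_j+t\iota)\quad(j\in\{0,1\},\ t\text{ rational}).$$
For an edit $S$, form $S^\tau$ by replacing each $z_i$ with the row $z_i^\tau$ of $Z^\tau$, taking $z_0^\tau=z_0$. Let $\tilde s_i$ be the PRESS residuals of $D^\tau$. Using the Frobenius norm, define
$$V(u)=n^{-1/2}Zuu^T,\qquad d(u)=|V(u)-V(\hat u)|.$$

**Lemma 2.a.2:** Under A1–A3 there is a sequence $\tau=\tau_n\to\infty$, which may be taken to grow more slowly than any prescribed divergent sequence, such that

a) $\tau\, d(u_{S^\tau})^2\to0$ in probability, for every edit $S$;

b) $F(S)-F(D)\le F(S^\tau)-F(D^\tau)+o_p(1)$, for every edit $S$;

c) the variables $\tilde s_1^{\,2}$ are uniformly integrable in $n$.

Part a) says that the fit to the perturbed sample is stable, even if the original fit is not. The factor $\tau$ in it is essential: it lets normal tail bounds absorb the exponential factor in Lemma 2.a.1. Part b) carries information back to the original sample.

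**Lemma 2.a.3:** Under A1–A3, with $\tau$ as in Lemma 2.a.2, there is a statistic $\kappa$, positive with probability tending to one, such that $\kappa$ and $1/\kappa$ are $O_p(1)$ and

a) $n^{-1}\sum_i(\tilde s_i-r_i/\kappa)^2\to0$ in probability;

b) $F(D_1+z_0)-F(D)\le\kappa(z_0\cdot\hat u)^2-r_1^2/\kappa+o_p(1)$;

c) $F(D_1+(z_1+t\iota))-F(D)\le 2r_1t+\kappa t^2+o_p(1)$, uniformly for bounded $t$.

For ordinary least squares, $\kappa$ is one minus the average leverage. The lemma says that near its optimum every estimator satisfying A1–A3 responds to one observation as a linear smoother would, although no differentiability is assumed.

Parts b) and c) are only inequalities, because a distant competitor may do better. The main theorem follows by showing that consistency of PRESS forces equality.

**Theorem 2.A.1:** Under A1–A3 the following statements are equivalent. All limits are in probability.

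a) $\mathrm{PRESS}/n\to\rho_1$.

b) $\mathrm{PRESS}/n\ge\rho_1-o_p(1)$.

c) The empirical distribution of the PRESS residuals converges weakly to $N(0,\rho_1)$.

d) $n^{-1}\sum_i\epsilon_i\,x_i^T(\hat\beta^{(i)}-\beta_0)\to0$.

e) $\|\hat\beta^{(1)}-\hat\beta\|_\Sigma\to0$.

f) For every $K$, the supremum of $\|\beta-\hat\beta\|_\Sigma$ over $K$-near minimizers tends to zero.

g) For every $K$, the supremum of $n^{-1}\sum_i\{x_i^T(\beta-\hat\beta)\}^2$ over $K$-near minimizers tends to zero.

When they hold,
$$n^{-1}\sum_i\epsilon_i(Y_i-x_i^T\hat\beta)\to\sigma^2\sqrt{\rho_0/\rho_1}.\tag{2.A.2}$$

Statement b) shows that a failure always has a dangerous side. If the fit is unstable, there is a $\delta>0$ with $\limsup\Pr(\mathrm{PRESS}/n\le\rho_1-\delta)>0$.

Statement g) refers only to the fitting criterion. It shows that the validity of PRESS depends on whether the optimization problem has an essentially unique solution.

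The limit (2.A.2) gives a necessary condition that can be checked. Put $\mathrm{df}=\sigma^{-2}\sum_i E[\epsilon_i\hat g(x_i)]$. Taking expectations, as (2.A.1) permits, gives $\rho_1(1-\mathrm{df}/n)^2\to\rho_0$. Hence PRESS is inconsistent whenever the generalized cross validation formula fails with the true degrees of freedom.

Boundedness of $\mathcal B$ can be relaxed. Suppose that $\mathcal B$ is only closed, that the minimizers exist, that A3 holds, and that $\mathrm{Err}(\hat\beta^{(1)})\to\rho_1$ in $L^1$. Intersect $\mathcal B$ with $\{\mathrm{Err}\le\rho_1+1\}$. This changes each fit with vanishing probability, and changes the averages in a)–d) by $o_p(1)$. So a)–e) remain equivalent.

Two examples show the two sides of the theorem.

First let $\mathcal B$ and $\pi$ be convex. In the notation of the lemmas, first order optimality gives $G_D(u)\ge|Z(u-\hat u)|^2$. Thus g) holds, and PRESS is consistent under A1–A3 with no strong convexity or eigenvalue condition.

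Next suppose that distinct members of $\mathcal B$ are at least a fixed distance apart in $\|\cdot\|_\Sigma$. Then e) means that $\hat\beta^{(1)}=\hat\beta$ with probability tending to one, which forces $\rho_0=\rho_1$. Conversely, $\rho_0=\rho_1$ implies b) by (2.A.1). So in a choice among distinct candidates, PRESS is consistent exactly when the training error already is.

For instance, take $\beta_0=0$, $\Sigma=I$, $\pi=0$ and $\log p\sim cn$ with $c>0$, and let $\mathcal B$ consist of the coordinate vectors. Cramér's theorem, applied given the errors, shows that A3 holds with $\rho_0<\rho_1=\sigma^2+1$. Hence PRESS is inconsistent.

We now return to the mixing parameter.

**Theorem 2.A.2:** Let A1–A3 hold with $\rho_1>\sigma^2$. Let $\hat f$ be the least squares fit in a given subspace of dimension $o(n)$ that contains $\beta_0$. Then the value $\lambda^*$ minimizing the prediction error of MRR1 tends to one in probability, and
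$$\hat\lambda^P-\lambda^*\to0\quad\text{if and only if}\quad\|\hat\beta^{(1)}-\hat\beta\|_\Sigma\to0,$$
both in probability.

Thus an unstable $\hat g$ receives nonvanishing weight with nonvanishing probability, even though the parametric model is correct. The proofs of this part are in Appendix 2a.

### Part 2b Asymptotic Results for Arbitrary Predictors

Now let $\hat g_k$ minimize $\sum_{i\le k}(Y_i-g(x_i))^2+\pi(g)$ over an arbitrary class of functions. We assume that minimizers exist and are chosen measurably and symmetrically. Let $D_k$ be the first $k$ observations, and define $G$ and $\Delta$ as before.

The class, the penalty and the law of the data may depend on $n$, but not on $k$. The size $k$ is drawn uniformly from $\{n,\dots,n+m-1\}$, where $m=m_n\to\infty$ at any rate. Probabilities in B2, B3 and Theorem 2.B.1 include this draw. Let $(x,Y)$ be a new observation.

**B1.** The observations are i.i.d., with $Y=\theta(x)+\epsilon$. The error is independent of $x$ and has a fixed density that is bounded, continuous and positive.

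**B2.** $\hat g_k(x)-\theta(x)=O_p(1)$.

**B3.** For every $\eta>0$,
$$\lim_{c\downarrow0}\limsup_n\Pr\Big(\sup_{g:\,G_{D_k}(g)\le c}|g(x)-\hat g_k(x)|>\eta\Big)=0 .$$

For a linear class with a quadratic penalty, the supremum in B3 is $\sqrt{ch/(1-h)}$, where $h$ is the leverage that $x$ would have if added to the sample. So B3 extends the usual requirement that leverages stay away from one.

Let $H_k$ be the conditional distribution function of $Y-\hat g_k(x)$ given $D_k$. Let $\hat H_k$ be the empirical distribution function of the PRESS residuals.

Fix $\delta>0$, and let $z$ and $z'=(x',Y')$ be two new observations. Put $I_k=1\{|Y'-\hat g_k(x')|\le\delta\}$ and
$$b_k=E\big[I_k\,\exp\{-\Delta(z\mid D_k)\}\,\big(1-\exp\{-\Delta(z'\mid D_k+z)\}\big)\big].$$
Let $\varepsilon_k$ be the expected absolute difference between the masses that $\hat H_k$ and $H_k$ give to $[-\delta,\delta]$.

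**Lemma 2.b.1:** Under B1, with $M$ a bound on the error density,
$$\frac1m\sum_{k=n}^{n+m-1}b_k\le\frac1m+2M\delta^3+\frac1m\sum_{k=n+1}^{n+m}\varepsilon_k .$$

The quantity $b_k$ measures how often a well predicted point becomes costly to fit after one other point is added. The lemma bounds this form of instability by the error of cross validation itself.

**Theorem 2.B.1:** Under B1–B3,
$$\sup_t|\hat H_k(t)-H_k(t)|\to0\quad\text{if and only if}\quad\hat g_{k+1}(x)-\hat g_k(x)\to0,$$
both in probability.

Prediction intervals built from PRESS residuals require $\hat H_k$ to estimate $H_k$. Under B1–B3, stability is exactly the condition for this. The proofs of this part are in Appendix 2b.

### Comments

The discrepancy between $\hat g^{(i)}$ and $\hat g$ is indeed what decides the matter, but it must be measured at a new point. At the deleted point $x_i$ it need not vanish. It does not vanish for ordinary least squares with $p/n\to1/2$, where PRESS is consistent.

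The results have three limits. They concern global minimizers. They concern errors of constant order, so they are informative when $\hat g$ has nonvanishing excess risk, as is usual in high dimensions, and they do not refine the rates for consistent smoothers. Finally, for non-normal predictors, necessity is proved for the distribution of the PRESS residuals and not for their sum of squares alone.

Several ideas have precedents. Proportionality of deleted and ordinary residuals is familiar in convex problems (El Karoui et al., 2013). The map in Lemma 2.a.1 resembles the gradient map in the Alexandrov–Bakelman–Pucci estimate. The link between sensitivity and distant near minimizers is a theme of spin glass theory (Chatterjee, 2014). Lemma 2.b.1 rests on an approximate form of the leave-one-out lemma of Craven and Wahba (1979).

### Appendix 2a Proofs for Part 2a

We take $\sigma=1$. Fits depend on a sample only through its Gram matrix. Given $Z^TZ$, the matrix $Z$ is uniformly rotated, so $r_1$ converges in law to $N(0,\rho_0)$. We first record three facts.

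**Fact 1.** Put $\phi(t)=\Delta(z+t\iota\mid S)$, $r(t)=(z+t\iota)\cdot u_{S+(z+t\iota)}$ and $t_0=-z\cdot u_S$. Suppose that $t_0$ and $\kappa$ are $O_p(1)$, and that $r(t)=\kappa(t-t_0)+o_p(1)$ for each rational $t$. Then $\phi(t)=\kappa(t-t_0)^2+o_p(1)$, uniformly for bounded $t$.

Indeed, $\phi(t_0)=0$, $|r(t)|\le|t-t_0|$, and
$$\phi(t')\le\phi(t)+2r(t)(t'-t)+(t'-t)^2 .$$
Sum this inequality in both directions along a fine rational grid.

**Fact 2.** Suppose that $X$ has a symmetric law, that $X'$ is tight with $E\arctan X'\to0$, and that $X\le X'+o_p(1)$. Then $X=X'+o_p(1)$.

This holds because $\arctan X'-\arctan X$ is bounded, is at least $-o_p(1)$, and has mean tending to zero.

**Fact 3.** Let $u,u'$ be random parameter vectors, let $K'$ be tight, and let $\kappa$ be positive and bounded away from zero in probability. Let $z$ be standard normal and independent of these. If
$$\kappa(z\cdot u')^2\le K'+(z\cdot u)^2+o_p(1),$$
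then $u-u'\to0$ in probability.

Both vectors have first coordinate one, so the distance from $u'$ to the line through $u$ is at least $|u-u'|/(1+R)$. If $|u-u'|\ge\varepsilon$, then for any fixed $C$ the event $\{|z\cdot u|\le1,\ |z\cdot u'|\ge C\}$ has conditional probability bounded below. For large $C$ this contradicts the inequality.

**Proof of Lemma 2.a.1.** The matrix $Z^\tau$ is a subgradient at $Z$ of the strictly convex function
$$\Phi(Z)=\max_u\tfrac12\{|Z|^2-(\tau/n)F_D(u)\}.$$
So $Z\mapsto Z^\tau$ is injective.

Suppose first that the parameter set is finite. Where $\hat u=u$, the map is $Z\mapsto Z(I-\tau uu^T/n)$. It has determinant $(1-\tau|u|^2/n)^n\ge\exp(-2\tau R^2)$. It does not increase $|Z|$, so it does not decrease the normal density. A change of variables on each piece proves the claim.

In general, take increasing finite sets whose points $(u,\pi(u))$ become dense in the graph of $\pi$. The corresponding convex functions converge pointwise to $\Phi$. Their subgradients therefore converge wherever $\Phi$ is differentiable, which is almost everywhere (Rockafellar, 1970, Theorem 24.5). The inequality passes to open sets by Fatou's lemma, and to Borel sets by outer regularity. ∎

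**Proof of Lemma 2.a.2.** For $w=z_j+t\iota$, the Cauchy–Schwarz inequality gives
$$\Pr\{(B,w,z_2)\in A\}\le\exp(t^2/2)\,\Pr\{(B,z_1,z_2)\in A\}^{1/2}.\tag{A.1}$$
In Steps 1–3, $\tau$ is fixed.

*Step 1: the perturbation acts as a penalty.* Call a random $u$ *regular* if $|V(u)|^2\to\rho_0\rho_1$ in probability and $z_j\cdot u=O_p(1)$ for $j=0,1,2$. Note that $|V(u)|^2=|u|^2|Zu|^2/n$.

By A3, (2.A.1) and (A.1), $\hat u$ and each $u_S$ are regular. By Lemma 2.a.1, so is each $u_{S^\tau}$. Here we use that $|Z^\tau u-Zu|=O_p(n^{-1/2})$ uniformly in $u$.

Expanding the square gives, uniformly in $u$,
$$F_{D^\tau}(u)=F_D(u)-2\tau\langle V(\hat u),V(u)\rangle+O_p(1/n).$$
Hence, for every regular $u$ and every edit $S$,
$$F_{S^\tau}(u)-F_{D^\tau}(\hat u)=F_S(u)-F(D)+\tau d(u)^2+o_p(1).\tag{A.2}$$
Take $u=u_{S^\tau}$ and use $F(D^\tau)\le F_{D^\tau}(\hat u)$. This proves b) for fixed $\tau$.

*Step 2: the displacement.* Write $d_\tau=d(u_{S^\tau})$ and $q(\tau)=G_S(u_{S^\tau})+\tau d_\tau^2\ge0$. By (A.2),
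$$q(\tau)\le G_S(u)+\tau d(u)^2+o_p(1)$$
for every regular $u$. The choices $u=\hat u$ and $u=u_{S^{2\tau}}$ give
$$q(\tau)\le G_S(\hat u)+o_p(1),\qquad \tau d_{2\tau}^2\le q(2\tau)-q(\tau)+o_p(1).$$
Therefore, for each fixed $L$,
$$\sum_{l=1}^{L}2^{l}d_{2^l}^2\le 2G_S(\hat u)+o_p(1).$$

The variable $G_S(\hat u)$ is tight, since $F_S-F_D$ consists of boundedly many terms that are tight at $\hat u$ and at $u_S$. It follows that
$$\lim_{L\to\infty}\limsup_n\frac1L\sum_{l=L+1}^{2L}E\min(1,2^ld_{2^l}^2)=0.\tag{A.3}$$

*Step 3: the tails.* For a unit vector $\omega\in\mathbb R^n$, consider the criterion
$$F_{D^\tau}(u)-(\omega\cdot Z^\tau u)^2 .$$
Let $u(\omega)$ be its minimizer and put $s(\omega)=\omega\cdot Z^\tau u(\omega)$. Let $\Delta_\tau(\omega)\ge0$ be the amount by which its minimum lies below $F(D^\tau)$. Define $\Delta_0$ in the same way for the unperturbed sample.

The first coordinate vector corresponds to deleting $z_1$. By rotation invariance, any $\omega$ independent of $Z$ gives the same joint law of these quantities and $d(u(\omega))$. So (A.2), with $S=D_1$, yields
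$$\Delta_\tau(\omega)+\tau d(u(\omega))^2\le\Delta_0(\omega)+o_p(1).\tag{A.4}$$
By (2.A.1) and Lemma 2.a.1,
$$\Pr(\Delta_0(\omega)>x)\le2\exp(-x/2R^2),\qquad \Pr(s(\omega)^2>x)\le2\exp(2\tau R^2-x/2R^2).\tag{A.5}$$

Take $\omega=\xi/|\xi|$, with $\xi$ an independent standard normal vector. Put $\nu=r/|r|$ and $\omega_\pm=(\xi\pm\nu)/|\xi\pm\nu|$. Given $Z$, the density of $\xi\pm\nu$ relative to $\xi$ has second moment $\exp(1)$. Thus (A.4) also holds for $\omega_\pm$. Moreover,
$$J=\{\Delta_0(\omega_+)+\Delta_0(\omega_-)\}/\sqrt{\rho_0}$$
has a fourth moment bounded uniformly in $n$, and it does not depend on $\tau$.

Let $A=\{\Delta_0(\omega)\le\rho_0\tau/4\}$. The first column of $V(u)$ is $Zu/\sqrt n$. So on $A$, (A.4) gives
$$|Zu(\omega)-r|/\sqrt n\le\sqrt{\rho_0}/2+o_p(1).$$
Consequently $\omega_\pm\cdot Z^\tau u(\omega)=s(\omega)\pm\alpha+o_p(1)$, where $\alpha=\nu\cdot Zu(\omega)/\sqrt n\ge\sqrt{\rho_0}/2-o_p(1)$ on $A$.

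Using $u(\omega)$ as a trial point for $\omega_\pm$ now gives
$$\max_\pm\Delta_\tau(\omega_\pm)\ge\sqrt{\rho_0}\,|s(\omega)|-o_p(1)\quad\text{on }A.$$
Hence $|s(\omega)|\le J+1$ on $A$, outside an event of vanishing probability. By (A.5), that event contributes $o(1)$ to $Es(\omega)^2$.

For the complement of $A$, split the tail integral at $8R^4\tau$. By (A.5),
$$E[s(\omega)^2;A^c]\le16R^4\tau\exp(-\rho_0\tau/8R^2)+4R^2\exp(-2\tau R^2).$$
This bound is free of $n$ and tends to zero as $\tau\to\infty$.

*Step 4: the choice of $\tau_n$.* Enumerate the edits, and sum (A.3) over them with weights $2^{-1},2^{-2},\dots$. Let $L_n\to\infty$ so slowly that this sum, with $L=L_n$, tends to zero. Require also that, for each edit, the vanishing errors in Steps 1 and 3 vanish uniformly over $\tau=2^l$, $l\le 2L_n$.

Choose $l_n\in(L_n,2L_n]$ at which the weighted sum is at most its average, and set $\tau_n=2^{l_n}$. Statements a)–c) follow. ∎

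**Proof of Lemma 2.a.3.** Fix $w=z_j+t\iota$ and write $w^\tau=z_j^\tau+t\iota$.

*Step 1: closeness.* The first column of $V$ gives $|Zu-r|/\sqrt n\le d(u)$. Also
$$\sqrt n\,\{V(u)-V(\hat u)\}=(Zu-r)u^T+r(u-\hat u)^T,$$
so $|u-\hat u|=O_p(d(u))$.

By Lemma 2.a.2 a), there is $\eta=\eta_n$ with $\tau\eta^2\to0$ such that, with probability tending to one, the fits to $B^\tau$, $D_1^\tau$ and $(D_1+w)^\tau$ lie within $\eta/2$ of $\hat u$.

The residual vector of the last fit is within $o_p(\sqrt n)$ of $r$. Observations $2,\dots,n$ are exchangeable, so its residual at $z_2^\tau$ is $r_2+o_p(1)$. Likewise, the $i$th residual of the fit to $D^\tau$ is $r_i+o_p(1)$.

*Step 2: two rare events.* Consider for the moment the unperturbed sample. Put $a_i=z_i\cdot u_B$ for $i=1,2$, and $a=(a_1,a_2)$. We claim that each of the events
$$\{|u_{D_1}-u_B|\le\eta,\ \ |s_1-a_1|>\varepsilon\},$$
$$\{|\hat u-u_B|\le\eta,\ \ |a_1r_2-a_2r_1|>\varepsilon|a|\}$$
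has probability at most $2\exp(-\varepsilon^2/2\eta^2)$. For the first, $z_1$ is independent of $u_{D_1}-u_B$.

For the second, rotate the two observations to
$$z_\parallel=(a_1z_1+a_2z_2)/|a|,\qquad z_\perp=(a_1z_2-a_2z_1)/|a|.$$
This does not change the criterion. Given $B$, $a$ and $z_\parallel$, the vector $z_\perp$ is standard normal in the orthogonal complement of $u_B$.

Let $u^*$ minimize $F_{B+z_\parallel}$ over parameters within $\eta$ of $u_B$. Then $z_\perp\cdot u^*$ is conditionally centred normal with variance at most $\eta^2$. If $|\hat u-u_B|\le\eta$, the optimality of $u^*$ and of $\hat u$ gives $|z_\perp\cdot\hat u|\le|z_\perp\cdot u^*|$. Since $z_\perp\cdot\hat u=(a_1r_2-a_2r_1)/|a|$, the claim follows.

By Lemma 2.a.1 and (A.1), the corresponding events for the sample $(B^\tau,w^\tau,z_2^\tau)$ have probability at most
$$2\exp\{2\tau R^2+t^2/2-\varepsilon^2/4\eta^2\}.$$
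This tends to zero because $\tau\eta^2\to0$.

*Step 3: a common slope.* The first event, together with symmetry, gives
$$z_i^\tau\cdot u_{B^\tau}=\tilde s_i+o_p(1),\qquad i=1,2.$$
By independence, $z_0\cdot u_{B^\tau}$ and $z_0\cdot u_{D_1^\tau}$ both equal $z_0\cdot\hat u+o_p(1)$.

The $\tilde s_i$ are tight by Lemma 2.a.2 c). Also $|\tilde s_2|\ge|r_2|-o_p(1)$ by (2.A.1), so $\tilde s_2$ is bounded away from zero in probability. The second event therefore gives
$$w^\tau\cdot u_{(D_1+w)^\tau}=\frac{r_2}{\tilde s_2}\;w^\tau\cdot u_{D_1^\tau}+o_p(1).\tag{A.6}$$

With $w=z_1$, this says that $r_1/\tilde s_1-r_2/\tilde s_2\to0$ in probability. Let $\kappa$ be the median of the ratios $r_i/\tilde s_i$. By exchangeability, all but an $o_p(1)$ fraction of the ratios lie within any fixed distance of the first. So $\kappa=r_i/\tilde s_i+o_p(1)$ for each $i$, and both $\kappa$ and $1/\kappa$ are tight.

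Thus $\tilde s_1=r_1/\kappa+o_p(1)$. Both $\tilde s_1^2$ and $r_1^2\le s_1^2$ are uniformly integrable, so a) follows by exchangeability.

*Step 4: the criterion values.* Fact 1 and (A.6) give
$$\Delta(z_j^\tau+t\iota\mid D_1^\tau)=\kappa\,(z_j^\tau\cdot u_{D_1^\tau}+t)^2+o_p(1),$$
uniformly for bounded $t$. The left side is nonnegative, so $\kappa>0$ with probability tending to one.

Subtract the case $j=1$, $t=0$, and apply Lemma 2.a.2 b). This gives b), and gives c) for rational $t$. The left side of c) has a tight Lipschitz constant on bounded intervals, so c) holds uniformly. ∎

**Proof of Theorem 2.A.1.** We prove
$$\text{f)}\Rightarrow\text{e)}\Rightarrow\text{a), c), d)},\qquad \text{b)}\Rightarrow\text{f)},\qquad \text{d)}\Rightarrow\text{g)}\Rightarrow\text{f)}.$$
Clearly a) implies b). Truncating the squares shows that c) implies b).

*f) implies e).* By (2.A.1), $G_D(u_{D_1})\le s_1^2=O_p(1)$.

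*e) implies a), c) and d).* The fits $u_{B+z_1}$ and $u_{B+z_2}$ are both within $o_p(1)$ of $\hat u$. They are bounded, and i.i.d. given $B$. Hence both are within $o_p(1)$ of $\bar u=E[u_{B+z_1}\mid B]$.

It follows that $s_i=z_i\cdot\bar u+o_p(1)$ for $i=1,2$, and that $|\bar u|^2\to\rho_1$. So $(\epsilon_1,s_1)$ and $(\epsilon_2,s_2)$ converge to independent centred normal pairs, with variances $1$ and $\rho_1$ and covariance $1$. All their moments are bounded.

Exchangeability and Chebyshev's inequality now give a), c) and $n^{-1}\sum\epsilon_is_i\to1$. The last statement is equivalent to d).

*b) implies f).* Choose $\tau_n$ so slowly growing that b) holds for $D^\tau$, as Lemma 2.a.1 allows. Lemma 2.a.3 a) then gives $\kappa\le\kappa_0+o_p(1)$, where $\kappa_0=\sqrt{\rho_0/\rho_1}$. By Lemma 2.a.3 b),
$$X:=F(D_1+z_0)-F(D)\le\kappa_0(z_0\cdot\hat u)^2-r_1^2/\kappa_0+o_p(1).$$

Exchanging $z_0$ and $z_1$ shows that $X$ is symmetric. The right side converges in law to $\sqrt{\rho_0\rho_1}\,(N_0^2-N_1^2)$, with $N_0,N_1$ independent standard normals. This law is also symmetric. By Fact 2, equality holds up to $o_p(1)$.

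Let $u$ be a $K$-near minimizer farthest from $\hat u$. Using it as a trial point gives $X\le K+(z_0\cdot u)^2$. Hence
$$\kappa_0(z_0\cdot\hat u)^2\le K+r_1^2/\kappa_0+(z_0\cdot u)^2+o_p(1),$$
and Fact 3 gives f).

*d) implies g).* Choose $\tau_n$ so that d) holds for $D^\tau$. Lemma 2.a.3 a) gives $\kappa=\epsilon\cdot r/n+o_p(1)$.

Put $\zeta=r_1-(\epsilon\cdot r/|\epsilon|^2)\epsilon_1$. This is the first coordinate of a vector orthogonal to $\epsilon$. Given $Z^TZ$, rotation invariance makes $\epsilon_1$ and $\zeta$ asymptotically independent normals.

Take $t=\epsilon_0-\epsilon_1$ in Lemma 2.a.3 c), which replaces the first error by an independent copy. Then
$$X:=F(D_1+(z_1+t\iota))-F(D)\le2\zeta(\epsilon_0-\epsilon_1)+\kappa(\epsilon_0^2-\epsilon_1^2)+o_p(1).$$
The left side is symmetric. The right side is asymptotically symmetric, as exchanging $\epsilon_0$ and $\epsilon_1$ shows. By Fact 2, $X=2r_1t+\kappa t^2+o_p(1)$.

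Let $u$ be a $K$-near minimizer maximizing $|Z(u-\hat u)|$, chosen as a function of $Z^TZ$. Since $X\le K+2t\,z_1\cdot u+t^2$, we obtain
$$2t\,z_1\cdot(\hat u-u)\le K+t^2+o_p(1).$$
Given $Z$, the variable $t$ falls in each of $[1,2]$ and $[-2,-1]$ with a probability that is bounded away from zero in probability. Therefore $|z_1\cdot(\hat u-u)|\le K+5$ with probability tending to one.

Given $Z^TZ$, the variable $z_1\cdot(\hat u-u)$ is $|Z(\hat u-u)|$ times one coordinate of a uniform unit vector. The bound therefore forces $|Z(\hat u-u)|/\sqrt n\to0$ in probability, which is g).

*g) implies f).* Given $B$, define the odd function $h(z)=z\cdot u_{B+z}$. It satisfies $|h(z)|\le|z\cdot u_B|$.

The fit $u_{B+z_1}$ is an $O_p(1)$-near minimizer for $D$. So g) and exchangeability give $r_1=h(z_1)+o_p(1)$, and likewise $r_2=h(z_2)+o_p(1)$. Rotating $z_1,z_2$ by $45^\circ$ preserves their law and the fit. Hence
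$$h\Big(\frac{z_1+z_2}{\sqrt2}\Big)=\frac{h(z_1)+h(z_2)}{\sqrt2}+o_p(1).$$
The error also tends to zero in $L^2$, because fourth moments are bounded.

Let $c_l$ be the squared norm of the degree $l$ Hermite component of $h$. Multiply the display by $h(z_1)$ and take expectations. Mehler's formula gives
$$E\sum_{l\ge2}(2^{-1/2}-2^{-l/2})\,c_l\to0 .$$
Thus $h(z)=z\cdot v+o_p(1)$ for a bounded vector $v$ depending only on $B$.

The bound $|h(z)|\le|z\cdot u_B|$ forces the component of $v$ orthogonal to $u_B$ to vanish in probability. So $h(z)=\kappa'\,z\cdot u_B+o_p(1)$, with $\kappa'$ depending only on $B$. The limit law of $h(z_1)$ has no atom, so $|\kappa'|$ is bounded away from zero in probability.

By (A.1) and Fact 1,
$$\Delta(z\mid B)=\kappa'(z\cdot u_B)^2+o_p(1),$$
and $\kappa'>0$ with probability tending to one. But $\Delta(z\mid B)\le G_B(u)+(z\cdot u)^2$ for every $u$. By Fact 3, for each $K$ all $K$-near minimizers for $B$ lie within $o_p(1)$ of $u_B$.

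Finally, $G_B(u)\le G_D(u)+F(D)-F(B)$, and $F(D)-F(B)$ is tight. This proves f).

*The limit (2.A.2).* When a) and d) both hold, choose $\tau_n$ so that both pass to $D^\tau$. Lemma 2.a.3 a) gives $\kappa\to\kappa_0$ and $\kappa=\epsilon\cdot r/n+o_p(1)$. ∎

**Proof of Theorem 2.A.2.** The excess prediction errors of $\hat f$ and $\hat f^{(i)}$ tend to zero in mean, while that of $\hat g$ tends to $\rho_1-\sigma^2>0$. Hence $\lambda^*\to1$.

Divided by $n$, the numerator of (1.1) equals the average in d) plus $o_p(1)$. The denominator divided by $n$ is $O_p(1)$. So $\hat\lambda^P\to1$ implies d), and therefore e).

Conversely, under e) the numerator divided by $n$ tends to zero. By a) and d), the denominator divided by $n$ tends to $\rho_1-\sigma^2$. Thus $\hat\lambda^P\to1$. ∎

### Appendix 2b Proofs for Part 2b

**Proof of Lemma 2.b.1.** Define
$$\Psi(S)=E_z\exp\{-\Delta(z\mid S)\}\in(0,1],\qquad a_k=E[\Psi(D_k)I_k]\le\min(1,2M\delta).$$
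The function $\Psi$ is symmetric in the observations. So $E[\Psi(D_k+z')I_k]$ is the expectation of $\Psi(D_{k+1})$ times the mass that $\hat H_{k+1}$ gives to $[-\delta,\delta]$. Hence
$$E[\Psi(D_k+z')I_k]\ge a_{k+1}-\varepsilon_{k+1}.$$

Adding two observations in either order gives
$$\Delta(z\mid D_k+z')=\Delta(z\mid D_k)+\Delta(z'\mid D_k+z)-\Delta(z'\mid D_k).$$
When $I_k=1$ we have $\Delta(z'\mid D_k)\le\delta^2$. Therefore
$$E[\Psi(D_k+z')I_k]\le\exp(\delta^2)(a_k-b_k).$$

Combining the two bounds gives $b_k\le a_k-a_{k+1}+2M\delta^3+\varepsilon_{k+1}$. Sum over $k$. ∎

**Proof of Theorem 2.B.1.** Shifting $k$ by one changes its law by $o(1)$ in total variation. We use this without further mention.

Suppose first that the fit is stable. For a symmetric rule and a loss $L$ with values in $[0,1]$, the mean squared error of the leave-one-out estimate of the conditional expected loss is at most a constant times
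$$1/k+E|L(\hat g_k,z)-L(\hat g_{k-1},z)|$$
(Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002, Lemma 9). Apply this to bounded Lipschitz functions of the residual. The distributions $H_k$ are tight in probability by B2, and they have densities bounded by $M$. Uniform convergence of the distribution functions follows.

Conversely, suppose that $\sup|\hat H_k-H_k|\to0$. Take $D_{k+1}=D_k+z$. Fix $\eta,c,K>0$ and $\delta\le\min(1,\eta/4)$. Let $A$ be the event on which all of the following hold:

- $|\hat g_{k+1}(x')-\hat g_k(x')|\ge\eta$;
- $|\hat g_k(x')-\theta(x')|\le K$ and $\Delta(z\mid D_k)\le K$;
- every $g$ with $G_{D_{k+1}}(g)\le c$ satisfies $|g(x')-\hat g_{k+1}(x')|\le\eta/4$.

The event $A$ is independent of the error in $Y'$. By B1, the conditional probability that $I_k=1$ is at least $c_K\delta$ on $A$, where $c_K>0$ does not depend on $\delta$.

On $A\cap\{I_k=1\}$, every $g$ either has $G_{D_{k+1}}(g)>c$ or misses $Y'$ by at least $\eta/2$. Thus $\Delta(z'\mid D_{k+1})\ge\min(c,\eta^2/4)$ on this event.

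The average of the $b_k$ is therefore at least $c'\delta\Pr(A)$, where $c'>0$ depends on $\eta$, $c$ and $K$ but not on $\delta$ or $n$. Lemma 2.b.1 gives
$$\limsup_n\Pr(A)\le2M\delta^2/c' .$$
Letting $\delta\downarrow0$ shows that $\Pr(A)\to0$.

By B2, (2.A.1) and B3, the second and third conditions defining $A$ fail with arbitrarily small probability when $K$ is large and $c$ is small. Hence $\Pr(|\hat g_{k+1}(x')-\hat g_k(x')|\ge\eta)\to0$. ∎
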